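# Entangled Codewords Can Nearly Double an Individual Rate of the Thermal-Noise Lossy Bosonic Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entangling a codeword across channel uses never increases the classical capacity of a single-mode bosonic Gaussian channel. We show that this fails for the two-transmitter thermal-noise lossy bosonic multiple access channel (MAC), so the single-letter region in common use is not its capacity region. We work in the photon-starved limit, where Alice's received photon number vanishes and the thermal noise is at most of the same order. If Bob's transmissivity is λ > 1/2, Alice's capacity is asymptotically 1/(1−λ) times her coherent-state rate, and no code entangled over a fixed number k of modes attains it. For every fixed k, the ratio of her capacity to her best k-mode rate tends to 2 as λ decreases to 1/2, provided that she transmits brightly over a weak link. Without that proviso, and in particular on a lossless beamsplitter, the limiting ratio is at least 4/3. Entanglement over order 1/(2λ−1) modes is necessary and sufficient to nearly close the gap.

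## I. Introduction

The capacity region of a classical MAC is given by an optimization over one channel use. Winter's quantum counterpart [1] has the same form, but it describes codewords that are not entangled across channel uses. Such entanglement can increase the rate of a general quantum channel [2]. It is useless for the thermal-noise lossy channel [3], and was recently shown to be useless for every single-mode Gaussian channel [4]. It is therefore natural to expect that it can be ignored in linear optical networks too.

Yen and Shapiro [5] noted this restriction and adopted Winter's formula for the beamsplitter MAC. Shi and Zhuang [6] treated general phase-insensitive Gaussian MACs. Anderson and Bash [7] took the formula as the capacity region of the thermal-noise lossy MAC. They studied Gaussian inputs at high and low photon number, found that squeezing can raise an individual rate, and asked what non-Gaussian states can add. Coherent states achieve the sum capacity of this channel [5]–[7], so the question concerns the individual rates.

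We show that even the best unentangled non-Gaussian encoding can fall short of an individual capacity by almost a factor of two. We let Alice's received photon number tend to zero, with thermal noise at most of the same order. Suppose that Bob has any fixed positive power and transmissivity λ > 1/2. Theorem 1 states the following about this limit.

- Alice's capacity is 1/(1−λ) times her coherent-state rate. Codes entangled over a fixed number k of modes achieve strictly less.
- If k(2λ−1) is large, such codes come close to capacity.
- If k(2λ−1) is small, they achieve at most about 3/4 of capacity, however much energy Bob has. When Alice transmits brightly over a weak link, they achieve only about 1/2 of it, as coherent states do.
- Unentangled number states always achieve 1/e of capacity, so the factor 2 cannot be raised beyond e.

The closest earlier work is by Czekaj, Horodecki, and coauthors. They constructed finite-dimensional MACs in which entanglement across uses helps [8], including one where five uses beat two [9]. They also showed that Bob can raise Alice's rate on a beamsplitter by sending half of a two-mode squeezed state over an additional channel [10]. Our scheme shares that dense-coding idea but has no additional channel. We know of no earlier proof of superadditivity for repeated uses of the bosonic MAC itself. The main task is a converse that covers all k-mode states of Bob, of any energy.

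In our scheme Bob is a passive helper in the sense of [11], [12]. Non-Gaussian helper states are known to assist quantum communication [13] and the sensing of weak random displacements [14]. Our random-state calculation follows the decoupling method [15], and our converse uses Frenkel's formula for relative entropy [16], [17].

Section II gives the model. Section III proves the outer bounds, the achievable rates, and the theorem. Section IV discusses what remains open. Two calculations are deferred to the Appendix.

## II. Preliminaries

### A. Thermal-Noise Bosonic MAC

As in [7], Alice and Bob control modes $\hat a$ and $\hat b$, and Charlie receives

$$\hat c=\sqrt{\eta_1\eta_2}\,\hat a+\sqrt{(1-\eta_1)\eta_2}\,\hat b+\sqrt{1-\eta_2}\,\hat e .$$

The mode $\hat e$ is thermal with mean photon number $\bar n_T\ge0$. The transmitters are independent. Their photon numbers per mode, averaged over messages and channel uses, are at most $\bar n_A$ and $\bar n_B$. Set

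$$\lambda=(1-\eta_1)\eta_2\in(0,1),\qquad \theta=\frac{1-\lambda}{\lambda},\qquad \tau=\frac{\eta_1\eta_2}{1-\lambda}.$$

We combine Alice's mode with the environment first, as $\hat d=\sqrt\tau\,\hat a+\sqrt{1-\tau}\,\hat e$. Charlie then holds one output of a beamsplitter:

$$\hat c=\sqrt{\lambda}\,\hat b+\sqrt{1-\lambda}\,\hat d,\qquad \hat f=\sqrt{1-\lambda}\,\hat b-\sqrt\lambda\,\hat d. \tag{1}$$

The signal and noise photon numbers in $\hat d$ are $E=\tau\bar n_A$ and $M=(1-\tau)\bar n_T$.

We write $\mathcal L_\mu$ for pure loss with transmissivity $\mu$, $\mathcal A_G$ for quantum-limited amplification with gain $G$, $\mathcal N_t$ for additive Gaussian noise of $t$ photons, and $\mathcal D_x$ for displacement by $x$ [18]. The map from $\hat a$ to $\hat d$ is $\mathcal N_M\mathcal L_\tau$. Logarithms are natural, and $g(x)=(1+x)\log(1+x)-x\log x$.

### B. Code Depth and the Photon-Starved Limit

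A code has *depth* $k$ if the channel uses can be divided into groups of at most $k$ so that every codeword of each transmitter is a mixture of product states across the groups. Charlie's measurement is unrestricted. Let $R_A^{(k)}$ be the supremum of Alice's rates achievable at depth $k$. Let $R_A^{(\infty)}$ be her capacity, with no restriction on depth.

Depth 1 covers Winter's region, with arbitrary non-Gaussian states, time sharing, and power control. Depth $k$ covers its $k$-letter version.

A *photon-starved limit* is a sequence of parameters with $\lambda$ and $\bar n_B>0$ fixed, $E\to0$, and $M=O(E)$. Alice is *distant* if also $\bar n_A\to\infty$. Two examples are:

1. a fixed channel with $\bar n_T=0$ or $\eta_2=1$, and $\bar n_A\to0$;
2. a distant Alice with $\eta_1\to0$, $\eta_2=\lambda/(1-\eta_1)$, $\bar n_A=\eta_1^{-1/2}$, and $\bar n_T=\eta_1^{1/2}$.

Along such a sequence, define

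$$\underline\Lambda_k=\liminf\frac{R_A^{(k)}}{E\log(1/E)},\qquad \overline\Lambda_k=\limsup\frac{R_A^{(k)}}{E\log(1/E)}.$$

When both transmitters use coherent states, Alice's maximum rate is [7]

$$C_A=g\big((1-\lambda)(E+M)\big)-g\big((1-\lambda)M\big)\sim(1-\lambda)E\log(1/E). \tag{2}$$

### C. The Channel Induced by Bob's State

Fix a pure state $\psi$ of $k$ of Bob's modes. Let $\Phi$ and $\Phi^{\rm c}$ be the resulting channels from the modes $\hat d$ to the modes $\hat c$ and $\hat f$. A vector given as the argument of a channel stands for its projector. We use $|s\rangle$ for the coherent state with amplitude $s\in\mathbb C^k$ and $\hat N$ for total photon number. The state $|1_u\rangle$ has one photon in the mode given by the unit vector $u\in\mathbb C^k$, and $|\mathbf 1\rangle$ has one photon in the first mode.

By (1), displacing $\hat d$ by $s$ displaces $\hat c$ by $\sqrt{1-\lambda}\,s$ and $\hat f$ by $-\sqrt\lambda\,s$. Hence

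$$\Phi(|s\rangle)=\mathcal D_{\sqrt{1-\lambda}\,s}\mathcal L_\lambda(\psi),\qquad \Phi^{\rm c}(|s\rangle)=\mathcal D_{-\sqrt\lambda\,s}\mathcal L_{1-\lambda}(\psi),\qquad \Phi\mathcal N_t=\mathcal N_{(1-\lambda)t}\Phi. \tag{3}$$

Let $0<\mu\le\lambda$ and $t=(\lambda/\mu-1)/(1-\lambda)$. The identity $\mathcal A_G\mathcal L_\mu=\mathcal N_{G-1}\mathcal L_{G\mu}$ gives

$$\mathcal A_{\lambda/\mu}\,\mathcal D_{\sqrt{\mu\theta}\,s}\,\mathcal L_\mu(\psi)=\Phi\mathcal N_t(|s\rangle)\ \ge\ (1+t)^{-k}\,\Phi(|s\rangle). \tag{4}$$

The inequality holds because a $k$-mode thermal state has vacuum weight $(1+t)^{-k}$.

A *test* is an operator $0\le T\le I$. For a vector $\phi$, let $\phi^\perp$ be its component orthogonal to the vacuum. For $0<\delta\le1$, define the *heralding function*

$$H_\delta(\phi)=\sup\left\{\langle\phi^\perp|\Phi^\dagger(T)|\phi^\perp\rangle\ :\ \operatorname{tr}T\Phi(|0\rangle)\le\delta\right\}.$$

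The supremum is over all tests $T$ and all pure $k$-mode states $\psi$, with no energy constraint. It measures how well Charlie can detect Alice's photons with few false alarms. The function $\sqrt{H_\delta}$ is a seminorm, and $H_\delta(\phi)\le\|\phi^\perp\|^2$.

Finally, the Fock expansion of a coherent state gives, for $0\le r\le1$,

$$\big\|\,|ru\rangle^\perp-r|1_u\rangle\big\|\le\sqrt{r^6/4+r^4/2}\le r^2. \tag{5}$$

## III. Thermal-Noise Lossy Bosonic MAC Capacity with Entangled Codewords

### A. Limits on Heralding

We begin with half loss. After it, no state reveals a displacement without false alarms better than the vacuum does.

**Lemma 1.** *Let $\omega=\mathcal L_{1/2}(\rho)$, where $\rho$ is any $k$-mode state. For every test $T$ and every $x\in\mathbb C^k$,*

$$\operatorname{tr}T\mathcal D_x(\omega)\le1-e^{-|x|^2}+2\sqrt{\operatorname{tr}T\omega}.$$

*Proof:* Send a purification of $\rho$ through (1) with $\lambda=1/2$ and $\hat d$ in vacuum. The output vector $\Psi$ has marginal $\omega$ on both $\hat c$ and $\hat f$. Let $A$ be $\Psi$ with $\hat c$ displaced by $x$, and let $B$ be $\Psi$ with $\hat f$ displaced by $x$. Since $\hat c-\hat f=\sqrt2\,\hat d$, the overlap $\langle A|B\rangle$ is the vacuum expectation of a displacement by $-\sqrt2x$. It equals $e^{-|x|^2}$.

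Let $T_c$ and $T_f$ denote $T$ acting on the two outputs. Insert

$$I=T_c+T_f(I-T_c)+(I-T_c)(I-T_f)$$

between $A$ and $B$. The Cauchy–Schwarz inequality gives

$$e^{-|x|^2}\le\|T_cB\|+\|T_fA\|+\|(I-T_c)A\|\,\|(I-T_f)B\|.$$

Each of the first two terms is at most $\sqrt{\operatorname{tr}T\omega}$. The last is at most $1-\operatorname{tr}T\mathcal D_x(\omega)$. ∎

At fixed $k$, this bound is stable when $\lambda$ passes 1/2, uniformly in Bob's state.

**Lemma 2.** *Let $\epsilon=\max\{0,1-\theta^k\}$ and $\zeta=\epsilon+2\sqrt{\epsilon+\delta}$. Every coherent state and every one-photon state $\phi$ satisfies*

$$H_\delta(\phi)\le\big(1-\lambda+24\zeta^{1/4}\big)\langle\phi|\hat N|\phi\rangle.$$

*Proof:* We first show that $\operatorname{tr}T\Phi(|0\rangle)\le\delta$ implies

$$\operatorname{tr}T\Phi(|s\rangle)\le(1-\lambda)|s|^2+\zeta. \tag{6}$$

*Case 1.* Let $\lambda\le1/2$. Then $\mathcal L_\lambda=\mathcal L_{1/2}\mathcal L_{2\lambda}$, and (6) follows from (3) and Lemma 1.

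*Case 2.* Let $\lambda>1/2$. Take $\mu=1/2$ in (4), so that $1+t=1/\theta$. For every $s$, the probabilities of $T$ in the states $\Phi\mathcal N_t(|s\rangle)$ and $\Phi(|s\rangle)$ then differ by at most $\epsilon$. Apply Lemma 1 to the test $\mathcal A_{2\lambda}^\dagger(T)$. Its false-alarm probability is at most $\delta+\epsilon$, and $|x|^2=\theta|s|^2/2\le(1-\lambda)|s|^2$. This gives (6).

Put $r=\zeta^{1/4}$. We may assume $r\le1$, since otherwise the lemma is trivial. Removing the vacuum component from (6) by the triangle inequality, and using $\delta\le\zeta$, gives

$$\sqrt{H_\delta(|s\rangle)}\le\sqrt{1-\lambda}\,|s|+2r^2.$$

For $|s|\ge r$, this is at most $(\sqrt{1-\lambda}+2r)|s|$. Taking $s=ru$ and using (5) gives $\sqrt{H_\delta(|1_u\rangle)}\le\sqrt{1-\lambda}+3r$. For $|s|<r$, a second use of (5) gives $\sqrt{H_\delta(|s\rangle)}\le(\sqrt{1-\lambda}+4r)|s|$. Squaring completes the proof. ∎

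The next lemma passes from one photon to arbitrary states, and shows that heralding is imperfect at every finite depth.

**Lemma 3.** *(a) If $H_\delta(|1_u\rangle)\le h$ for all $u$, then $H_\delta(\phi)\le\frac{1+h}2\langle\phi|\hat N|\phi\rangle$ for all $\phi$.*

*(b) For each $\lambda\in(1/2,1)$ and each finite $k$, there is $\delta>0$ such that $H_\delta(|1_u\rangle)\le1-\delta$ for all $u$.*

*Proof:* (a) Let $W$ be the compression of an admissible $\Phi^\dagger(T)$ to the complement of the vacuum. Let $P_1$ project onto the one-photon states. On this complement, $\hat N^{-1}\le(I+P_1)/2$. Therefore

$$\|\hat N^{-1/2}W\hat N^{-1/2}\|=\|W^{1/2}\hat N^{-1}W^{1/2}\|\le\frac{1+\|P_1WP_1\|}2\le\frac{1+h}2.$$

(b) Suppose otherwise. Applying a common passive rotation to $\hat b$ and $\hat d$, we obtain pure states $\psi_j$ whose channels satisfy $F(\Phi_j(|0\rangle),\Phi_j(|\mathbf1\rangle))\to0$. Here $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Uhlmann's theorem gives

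$$F(\Phi_j(v),\Phi_j(w))=\|\Phi_j^{\rm c}(|v\rangle\langle w|)\|_1, \tag{7}$$

so $\varepsilon_j:=\|\Phi_j^{\rm c}(|\mathbf1\rangle\langle0|)\|_1\to0$.

From now on, excite only the first mode of $\hat d$. The derivative of $|rs\rangle\langle rs|$ in $r$ is $\mathcal D_{rs}(s|\mathbf1\rangle\langle0|+\bar s|0\rangle\langle\mathbf1|)$. Displacement covariance therefore yields

$$\|\Phi_j^{\rm c}(|s\rangle)-\Phi_j^{\rm c}(|0\rangle)\|_1\le2|s|\varepsilon_j. \tag{8}$$

Coherent-state projectors span a dense subspace of the trace class. Hence $\|\Phi^{\rm c}_j(X)-(\operatorname{tr}X)\Phi_j^{\rm c}(|0\rangle)\|_1\to0$ for every trace-class $X$ on that mode. By (7),

$$F(\Phi_j(|s\rangle),\Phi_j(|s'\rangle))\to|\langle s|s'\rangle|. \tag{9}$$

On the other hand, (3) and (4) with $\mu=1-\lambda$ give

$$\Phi_j(|s\rangle)\le K\,\mathcal A_{1/\theta}\Phi_j^{\rm c}(|{-\theta s}\rangle),$$

where $K$ depends only on $\lambda$ and $k$. By (8), the right side is within $o(1)$ in trace norm of $K\xi_j$, where $\xi_j=\mathcal A_{1/\theta}\Phi_j^{\rm c}(|0\rangle)$.

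Fix an integer $L>2K$ and amplitudes $s_1,\dots,s_L$ with pairwise overlaps below $1/(2L)$. Any $L$ equiprobable states can be identified with average error at most $L$ times their largest pairwise fidelity [19]. By (9), for large $j$ there is thus a measurement $\{T_i\}$ with

$$\frac L2\le\sum_i\operatorname{tr}T_i\Phi_j(|s_i\rangle)\le K\sum_i\operatorname{tr}T_i\xi_j+o(1)=K+o(1).$$

This is a contradiction. ∎

### B. Individual Rate Outer Bounds at Finite Depth

**Lemma 4.** *Suppose that, for some $\delta>0$, all unit vectors satisfy $H_\delta(\phi)\le\kappa\langle\phi|\hat N|\phi\rangle$. Then $\overline\Lambda_k\le\kappa$. If Alice is distant, the hypothesis is needed only for coherent states, and only Bob's codewords need have depth $k$.*

*Proof:* Let $\sigma_1=2^{-k-\hat N}$ and $\sigma=(1-E)|0\rangle\langle0|+E\sigma_1$, with $E\le1/2$. Appendix A shows that every unit vector $\phi$ satisfies

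$$D\big(\Phi(\phi)\,\|\,\Phi(\sigma)\big)\le H_\delta(\phi)\log\frac1E+K_0\big(\langle\phi|\hat N|\phi\rangle+E\big), \tag{10}$$

where $K_0$ depends only on $k$ and $\delta$.

By (3), Charlie can add the thermal noise himself, so we may set $M=0$. Consider a code of length $n$, and pad smaller groups with vacuum modes. Decompose Bob's codewords into products of pure group states. Let $Y$ record his message and the term in the decomposition. Let $X$ be Alice's message and $C$ be Charlie's system. Fano's inequality and the Holevo bound give

$$nR_A\le I(X;C|Y)+o(n).$$

*Case 1.* Alice's codewords have depth $k$. Their images at $\hat d$ are mixtures of products $\bigotimes_j\phi_j$ of pure states, with mean total photon number at most $nE$. Revealing the $\phi_j$ can only increase the information. The Holevo information is at most the average relative entropy to any fixed state. For each value of $Y$, we take that state to be $\bigotimes_j\Phi_j(\sigma)$. Summing (10) over at most $n$ groups gives

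$$R_A\le\kappa E\log(1/E)+2K_0E.$$

*Case 2.* Alice is distant and her codewords are arbitrary. Displace $\hat d$ by independent Gaussian noise $Z$ of $\tau$ photons per mode, and call the new output $C'$. Then

$$I(X;C|Y)=I(X;C'|YZ)\le I(X;C'|Y)+I(Z;C'|XY). \tag{11}$$

The channel $\mathcal N_\tau\mathcal L_\tau$ is heterodyne detection with outcome $\alpha$, followed by preparation of $|\sqrt\tau\alpha\rangle$. Its outputs are mixtures of products of coherent states, with at most $E+\tau$ photons per mode on average. The argument of Case 1 bounds the first term on the right of (11) by

$$n\big[\kappa(E+\tau)\log(1/E)+K_0(2E+\tau)\big].$$

By data processing, the second term is at most the average of $S(\mathcal N_\tau(\rho_x))-S(\rho_x)$, where $\rho_x$ is the state at $\hat d$ for message $x$. By the Araki–Lieb inequality, this difference is at most the entropy of the environment of $\mathcal N_\tau=\mathcal A_{1+\tau}\mathcal L_{1/(1+\tau)}$. That environment has $2n$ modes, with on average at most $\tau(1+E)\le2\tau$ photons per mode. The second term is therefore at most $2ng(2\tau)$.

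Since $\tau=E/\bar n_A$ and $\bar n_A\to\infty$, we have $\tau=o(E)$ and $g(2\tau)=o(E\log(1/E))$. The claim follows. ∎

### C. Achievable Rates with Entangled Number States

For a given $\psi$, let $\Pi$ project onto the support of $\Phi(|0\rangle)$, and set

$$h(\psi)=1-\operatorname{tr}\Pi\,\Phi(|\mathbf1\rangle).$$

**Lemma 5.** *If the $k$-mode state $\psi$ has finite mean photon number, then $\underline\Lambda_k\ge h(\psi)$.*

*Proof:* Let $h=h(\psi)>0$, and fix $0<s<\sqrt h$. Bob sends $\psi$ in a fixed fraction $\varphi>0$ of the groups, small enough to meet his constraint. In the first mode of each such group, Alice sends $|s/\sqrt\tau\rangle$ with probability $p=kE/(\varphi s^2)$. Otherwise she sends vacuum. This meets her constraint.

Charlie applies the test $I-\Pi$, which creates a binary memoryless channel. Thermal noise changes each transition probability by at most $kM$. The false-alarm probability is thus at most $kM=O(E)$. By (5), the detection probability is $q\ge s^2(\sqrt h-s)^2-kM$.

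The overall click probability is $\bar q=O(E)$. The mutual information is at least $p$ times the binary relative entropy between $q$ and $\bar q$, and hence at least $p[q\log(1/\bar q)-\log2]$. Shannon's coding theorem gives Alice the rate

$$(\sqrt h-s)^2E\log(1/E)-O(E).$$

Let $E\to0$ and then $s\to0$. ∎

The fraction $\varphi$ can be arbitrarily small, and Bob can use coherent states in the other groups. The scheme therefore costs him an arbitrarily small part of his own rate.

**Lemma 6.** *Let $\lambda\in(1/2,1)$. Some single-mode number state has $h(\psi)>1/e$. For each $k\ge2$, some $k$-mode state of definite total photon number has*

$$h(\psi)\ge1-\frac1k-3\theta^{(k-1)/2}. \tag{12}$$

*Proof:* Suppose that Bob sends $N$ photons in one mode. The test clicks exactly when all $N+1$ photons reach Charlie, so $h=(N+1)\lambda^N(1-\lambda)$. Choose $N$ with $\frac N{N+1}\le\lambda<\frac{N+1}{N+2}$. On this interval $h$ decreases in $\lambda$, so $h>\big(\frac{N+1}{N+2}\big)^{N+1}>1/e$.

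For $k\ge2$, draw $\psi$ uniformly from the unit sphere of the $N$-photon subspace. Appendix B shows that

$$\limsup_{N\to\infty}\mathbb E\,[1-h(\psi)]\le\frac1k+\theta^{k-1}+2\theta^{(k-1)/2}. \tag{13}$$

Since $\theta<1$, this proves (12). ∎

The reason for (13) is a count of dimensions. When most of Bob's photons arrive, the rank of Charlie's state is limited by the dimension of the space of lost photons. The state then fills only a fraction $\theta^{k-1}$ of Charlie's space, and Alice's photon moves it into the unoccupied part.

### D. Asymptotics in the Photon-Starved Limit

**Theorem 1.** *Let $\lambda\in(1/2,1)$. In every photon-starved limit,*

$$R_A^{(\infty)}\sim E\log\frac1E\sim\frac{C_A}{1-\lambda},$$

*and every finite $k$ satisfies*

$$\max\left\{\frac1e,\ 1-\frac1k-3\theta^{(k-1)/2}\right\}\le\underline\Lambda_k\le\overline\Lambda_k<1. \tag{14}$$

*Moreover, with $\Delta_k=35\,[k(2\lambda-1)]^{1/8}$,*

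$$\overline\Lambda_k\le\tfrac34+\Delta_k\quad\text{in general},\qquad \overline\Lambda_k\le1-\lambda+\Delta_k\quad\text{if Alice is distant}. \tag{15}$$

*If instead $\lambda\le1/2$ and Alice is distant, then $R_A^{(k)}\sim C_A$ for every finite $k$. All the upper bounds hold without a photon-number constraint on Bob.*

*Proof:* Lemmas 5 and 6 give the lower bound in (14). Letting $k\to\infty$ in that bound gives $\underline\Lambda_\infty\ge1$. Setting $M=0$ and giving Charlie the modes $\hat d$ shows that $R_A^{(\infty)}\le g(E)$, so $\overline\Lambda_\infty\le1$. With (2), this proves the first claim.

Both parts of Lemma 3 together give the hypothesis of Lemma 4 with $\kappa=1-\delta/2$. This proves the strict inequality in (14).

For (15), let $\delta\to0$ in Lemma 2. Then $\zeta\to\epsilon+2\sqrt\epsilon\le3\sqrt\epsilon$, and $\epsilon\le k(1-\theta)\le2k(2\lambda-1)$. Since $24\cdot3^{1/4}2^{1/8}<35$, the coefficient in Lemma 2 is at most $1-\lambda+\Delta_k$ for small $\delta$. Lemma 4 now gives the bound for distant Alice. Lemma 3(a) followed by Lemma 4 gives the general bound.

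If $\lambda\le1/2$, then $\epsilon=0$ and the coefficient in Lemma 2 tends to $1-\lambda$. Lemma 4 and (2) finish the proof. ∎

Now let $\lambda\downarrow1/2$ after taking the photon-starved limit, with $k$ depending on $\lambda$. If $k(2\lambda-1)\to\infty$, the fraction of capacity attained at depth $k$ tends to 1. If $k(2\lambda-1)\to0$, it is at most $3/4+o(1)$, and for distant Alice it tends to exactly 1/2. Thus $1/(2\lambda-1)$ is the order of the depth that is needed.

### E. Fixed and Global Mean Photon-Number Constraints

**Corollary 1.** *For every $k$, every $\varepsilon>0$, and every $\bar n_B>0$, there are channel parameters with $\bar n_T>0$ and $0<\bar n_A<\infty$ such that*

$$R_A^{(\infty)}\ge(2-\varepsilon)R_A^{(k)}.$$

*There are also parameters with $\eta_2=1$ such that $R_A^{(\infty)}\ge(4/3-\varepsilon)R_A^{(k)}$.*

*Proof:* Choose $\lambda>1/2$ close enough to 1/2 in (15). Then go far enough along Example 2 or Example 1 of Section II-B, respectively. ∎

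For distant Alice, $\bar n_B/\bar n_A\to0$. Her gain of $1/(1-\lambda)$ over coherent states at $\lambda>1/2$ therefore persists when only $\bar n_A+\bar n_B$ is constrained. The optimality of coherent states under a global constraint, asserted in [7] for Gaussian inputs, does not extend to general inputs.

Gaussian entanglement cannot supply the factor of two. A pure Gaussian state of any number of modes is a passive rotation of a product state [18], and that rotation can be moved to Alice and Charlie. Case 2 of Lemma 4 allows arbitrary states for Alice. Hence, when she is distant, all Gaussian codewords of Bob obey the second bound in (15) with $k=1$.

## IV. Discussion and Conclusion

The single-letter region is not the capacity region of the bosonic MAC, and no $k$-letter region with fixed $k$ is correct for all parameters. For a distant, photon-starved Alice, with Bob's loss just below 3 dB, neither non-Gaussianity nor Gaussian entanglement alone gives an appreciable gain over laser light. Entangled non-Gaussian states at Bob nearly double her rate, while she sends ordinary on-off pulses.

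Our constants are large. They certify a factor near 2 only for $\lambda$ very close to 1/2 and very weak received signals. We also let the thermal noise vanish with the signal, whereas [7] holds it constant.

For $\lambda>1/2$, the largest photon-starved ratio $R_A^{(\infty)}/R_A^{(1)}$ lies between 2 and $e$, and we have not determined it. Nor have we determined the unrestricted capacity for $\lambda\le1/2$, or whether the ratio is unbounded with more transmitters.

## Appendix

### A. Derivation of (10) in the Proof of Lemma 4

Frenkel's formula [16] holds for states on a separable Hilbert space [17, Theorem 1 and proof of Corollary 1]. It reads

$$D(\rho\|\omega)=\int_0^\infty J(z)\frac{dz}z,\qquad J(z)=\begin{cases}\sup_T\operatorname{tr}T(z\omega-\rho),&z<1,\\ \sup_T\operatorname{tr}T(\rho-z\omega),&z\ge1,\end{cases} \tag{16}$$

where $T$ ranges over tests. We take $\rho=\Phi(\phi)$ and $\omega=\Phi(\sigma)$. Implied constants below depend only on $k$ and $\Gamma=1/\delta$.

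Up to a phase, $\phi=\sqrt{1-y}\,|0\rangle+\sqrt y\,v$, where $v$ is a unit vector orthogonal to the vacuum. Let $\nu=\langle\phi|\hat N|\phi\rangle\ge y$. If $y=0$, then $D(\rho\|\omega)\le-\log(1-E)\le2E$. Otherwise write $H_\delta(\phi)=yh$, with $h\le1$.

For a test $T$, let $t,w,w_1,p,q$ be its probabilities on the outputs of $|0\rangle,v,\sigma_1,\phi,\sigma$, respectively. Considering $t\le\delta$ and $t>\delta$ separately shows that $w\le h+\Gamma t$. Also,

$$q=(1-E)t+Ew_1,\qquad |p-t|\le y+2\sqrt{ytw}\le y+2\sqrt{yht}+\gamma t, \tag{17}$$

where $\gamma=2\sqrt{\Gamma y}$. We split (16) into three ranges.

*1) The range $z\le1/2$.* The triangle inequality gives $\sqrt{(1-y)t}\le\sqrt p+\sqrt y$, so $t\le2p+3y$. Thus $J(z)\le z(E+3y)$, and this range contributes $O(y+E)$.

*2) The range $1/2\le z\le8\Gamma$.* Put $x=|z-1|$. By (17),

$$J(z)\le y+8\Gamma E+\sup_{0\le t\le1}\big[2\sqrt{yht}-(x-\gamma)t\big].$$

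For $x\le2\gamma$, the supremum is at most $2\gamma$ and contributes $O(\gamma^2)=O(y)$. For $x>2\gamma$, it is at most $yh/(x-\gamma)$. There $1/z\le1+2x$ gives

$$\frac1{z(x-\gamma)}\le\frac1{x-\gamma}+4.$$

On each side of $z=1$, the supremum therefore contributes at most $\frac12yh\log(1/y)+O(y)$. The total for this range is at most $yh\log(1/y)+O(y+E)$.

*3) The range $z\ge8\Gamma$.* We have $p\le(\sqrt t+\sqrt{yw})^2\le(1+z/8)t+(1+8/z)yw$ and $q\ge t/2+Ew_1$. Since $z\ge8$,

$$p-zq\le(1+8/z)yw-zt/4-zEw_1.$$

Using $w\le h+\Gamma t$ for the first bound below, and dropping the term in $t$ for the second, we obtain

$$J(z)\le(1+8/z)yh,\qquad J(z)\le2y\sup_T\Big(w-\frac{zE}{2y}w_1\Big).$$

For $z\le2y/E$, the first bound contributes at most $yh\log^+(y/E)+y$, where $\log^+=\max\{0,\log\}$. For larger $z$, we use the second. By (16) and data processing, it contributes at most

$$2yD\big(|v\rangle\langle v|\,\big\|\,\sigma_1\big)=2(ky+\nu)\log2.$$

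Finally, since $y\log(E/y)\le E$,

$$yh\big[\log(1/y)+\log^+(y/E)\big]\le yh\log(1/E)+E.$$

Adding the three ranges proves (10).

### B. Derivation of (13) in the Proof of Lemma 6

Let $\mathcal H_j$ be the $j$-photon subspace of $k$ modes, of dimension $m_j=\binom{j+k-1}{k-1}$. Let $\pi$ be maximally mixed on $\mathcal H_N$. Both $\Phi(|0\rangle)$ and $\Phi(|\mathbf1\rangle)$ are block diagonal in photon number. Denote their blocks on $\mathcal H_{N-l}$ by $\omega_l$ and $\omega_l'$, and let $\Pi_l$ project onto the support of $\omega_l$. Then

$$\operatorname{tr}\omega_l=b_l:=\binom Nl(1-\lambda)^l\lambda^{N-l},\qquad\operatorname{rank}\Pi_l\le m_l.$$

Put $b_l'=\mathbb E\operatorname{tr}\omega_l'$ and $p_l=b_l/m_l$.

Call $l$ typical if $|l-(1-\lambda)N|\le N^{2/3}$. Adding Alice's photon applies $\sqrt{1-\lambda}\,\hat c_1^\dagger-\sqrt\lambda\,\hat f_1^\dagger$ to the output vector, so $b_l'\le(N+1)(b_l+b_{l+1})$. By Hoeffding's inequality, the atypical $b'_l$ sum to $o(1)$. Uniformly over typical $l$,

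$$r_l:=m_l/m_{N-l}\to\theta^{k-1}.$$

The Haar average of $\psi\otimes\psi$ is $(I+\mathrm{SWAP})/(m_N(m_N+1))$. Hence any two operators $U,V$ from $\mathcal H_N$ to the joint output space satisfy

$$\mathbb E\operatorname{tr}\big[\operatorname{tr}_f(U\psi U^\dagger)\operatorname{tr}_f(V\psi V^\dagger)\big]\le\operatorname{tr}\big[\operatorname{tr}_f(U\pi U^\dagger)\operatorname{tr}_f(V\pi V^\dagger)\big]+\|\operatorname{tr}_c(U\pi V^\dagger)\|_2^2. \tag{18}$$

We apply (18) three times. Each of $U$ and $V$ is the beamsplitter with input $|0\rangle$ or $|\mathbf1\rangle$ at $\hat d$, followed by projection of $\hat c$ onto $\mathcal H_{N-l}$. By invariance under passive rotations, the averaged outputs for vacuum input are

$$\mathcal L_\lambda(\pi)=\bigoplus_l\frac{b_l}{m_{N-l}}I_{\mathcal H_{N-l}},\qquad\xi:=\mathcal L_{1-\lambda}(\pi)=\bigoplus_lp_lI_{\mathcal H_l}.$$

*1) Two vacuum inputs.* Equation (18) gives $\mathbb E\|\omega_l\|_2^2\le b_l^2(1/m_{N-l}+1/m_l)$. Consequently,

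$$\mathbb E\|\Pi_l-\omega_l/p_l\|_2^2\le m_l-2m_l+\frac{\mathbb E\|\omega_l\|_2^2}{p_l^2}\le m_lr_l. \tag{19}$$

*2) One input of each kind.* We have $|\mathbf1\rangle\langle0|=[\hat d_1^\dagger,|0\rangle\langle0|]$, so (1) gives $\mathbb E\,\Phi^{\rm c}(|\mathbf1\rangle\langle0|)=-\sqrt\lambda\,[\hat f_1^\dagger,\xi]$. The block of this operator from $\mathcal H_l$ to $\mathcal H_{l+1}$ has squared Hilbert–Schmidt norm $\lambda(p_{l+1}-p_l)^2m_l(l+k)/k$. Since $p_{l+1}/p_l=\theta(N-l)/(l+k)$, equation (18) gives

$$\frac{\mathbb E\operatorname{tr}\omega_l\omega_l'}{p_l}\le b_l'r_l+x_l,\qquad x_l=\frac{\lambda b_l}{k(l+k)}\left(\frac{(1-\lambda)N-l}\lambda-k\right)^2. \tag{20}$$

The distribution $b_l$ has mean $(1-\lambda)N$ and variance $\lambda(1-\lambda)N$. For typical $l$, we have $l+k\sim(1-\lambda)N$. The typical $x_l$ therefore sum to at most $1/k+o(1)$.

*3) Two one-photon inputs.* Here

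$$|\mathbf1\rangle\langle\mathbf1|=|0\rangle\langle0|-[\hat d_1,[\hat d_1^\dagger,|0\rangle\langle0|]].$$

The averaged output at $\hat f$ is thus $\xi-\lambda[\hat f_1,[\hat f_1^\dagger,\xi]]$, and the one at $\hat c$ has the same form. On each $\mathcal H_j$, either output is a nonnegative affine function of the first mode's photon number $\hat n_1$. It is therefore a nonnegative combination of $\hat n_1$ and $j-\hat n_1=\hat n_2+\dots+\hat n_k$.

In the maximally mixed state on $\mathcal H_j$, each $\hat n_i$ has mean $j/k$ and second moment

$$\frac{2j(j-1)}{k(k+1)}+\frac jk\le\frac{2j^2}{k^2}\qquad\text{for }2j\ge k^2-k.$$

By the triangle inequality, every such block $Q$ satisfies $\|Q\|_2^2\le2(\operatorname{tr}Q)^2/m_j$. For typical $l$ and large $N$, equation (18) now gives

$$\mathbb E\|\omega_l'\|_2^2\le2b_l'^2\left(\frac1{m_{N-l}}+\frac1{m_{l+1}}\right)\le\frac{4b_l'^2}{m_l}. \tag{21}$$

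To combine the three estimates, write $\Pi_l=\omega_l/p_l+(\Pi_l-\omega_l/p_l)$. The Cauchy–Schwarz inequality and (19)–(21) yield

$$\mathbb E\operatorname{tr}\Pi_l\omega_l'\le x_l+b_l'\big(r_l+2\sqrt{r_l}\big).$$

Summing over typical $l$ and letting $N\to\infty$ proves (13).
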